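\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\es}{\mathbb{E}_*}
\newcommand{\vP}{\varPi}
\newcommand{\vD}{\mathcal{D}}
\newcommand{\nn}{\mathfrak{n}}
\DeclareMathOperator{\TT}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On Subgraph-to-Subgraph Matchability:\\ A Short Proof by Independent Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subgraph-subgraph matching problem asks for the pairing of $K$ vertices of one graph with $K$ vertices of another that has the fewest adjacency disagreements. For correlated Bernoulli random graphs with a core of $K$ vertices, Meng, Lou, Lin, Lyzinski and Fishkind gave conditions under which the true alignment of the core is almost always the unique solution, both of this problem and of its continuous relaxation. We give a short proof of their theorem under the same hypotheses. The objective function is multilinear, so a fractional matching can be rounded one entry at a time, independently, even though the result need not be a matching. This removes the polyhedral theory and the combinatorics of pairs of matchings from the proof. The only concentration result used is the bounded differences inequality.

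\medskip
\noindent {\bf MSC2020 subject classifications:} 05C60, 05C80, 60C05
\end{abstract}

\section{Background and overview}\label{sec:intro}

Two correlated random graphs are called matchable when optimizing their agreement reveals the latent correspondence between their vertices. Several papers study matchability when only a part of the vertex set has such a correspondence. \citet{sussman} locate a noisy copy of a small graph in a large one, and \citet{shiu} find a sharp threshold for locating an exact copy. \citet{huang} determine the order of the recovery thresholds for Erd\H{o}s--R\'enyi graphs with a correlated pair of induced subgraphs. These theorems concern estimators that range over a finite set of injections.

Frank-Wolfe algorithms instead maximize an indefinite quadratic function over a polytope of fractional matchings, so one also wants to know that no fractional point does better than the truth. \citet{rel} proved this for graphs that are correlated on all of their vertices. They compared the truth with every \emph{pair} of permutations and then applied the Birkhoff-von Neumann Theorem. \citet{fang} likewise reach fractional points through convex combinations of permutations.

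The work closest to ours is \citet{meng}. Their main theorem, restated below as Theorem~\ref{thm:main}, treats both the discrete and the relaxed problem for inhomogeneous graphs with a correlated core. Theirs is the only earlier proof of it that we know. It uses the convex hull theorem of \citet{md} to reduce to pairs of partial permutations. The overlap of such a pair with the truth is described by seven index sets, and the resulting estimates require two auxiliary quadratic minimizations. Each correlated pair of edges is then simulated by three coins, in order to apply an inequality from \citet{kim} whose restricted range calls for variance bounds on both sides. Finally, the pairs are enumerated by their common fixed points.

{\bf Our contribution is a proof that needs none of these steps.} We bound the mean of the objective directly at fractional points. We bound its fluctuations at \emph{all} binary matrices, whether or not they are matchings, and the union bound is then just the binomial theorem. Rounding the entries of a fractional point independently carries the fluctuation bound to the whole polytope.

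From \citet{rel} and \citet{meng} we keep the general plan of setting an expected gap against concentration and a union bound. The two moment bounds in (\ref{eqn:moments}) also appear in \citet{meng}. Randomized rounding is due to \citet{rt}, and the fact that independent rounding preserves multilinear functions is standard; see, for example, \citet{ccpv}. Transferring a uniform bound from a finite set to a convex set by sampling is in the spirit of Maurey's empirical method \citep{pisier}.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:cons} states the theorem and derives it from two lemmas, which are proved in \ref{app:mean} and \ref{app:noise}. Section~\ref{sec:disc} records some by-products.

\section{Subgraph-subgraph matching and its relaxation}\label{sec:problem}

Write $[k]:=\{1,\ldots,k\}$. Let $G$ and $H$ be simple graphs on $[m]$ and $[n]$, and let $2\le K\le\min\{m,n\}$. As in the theorem of \citet{meng}, the respective adjacency matrices $A$ and $B$ have entry $1$ at an edge, $-1$ at a non-edge, and $0$ on the diagonal.

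Let $\vD_{m,n,K}$ consist of the nonnegative $m\times n$ matrices whose entries total $K$ and in which no row sum or column sum exceeds $1$. Its binary members form the set $\vP_{m,n,K}$; they encode the pairings of $K$ vertices of $G$ with $K$ vertices of $H$. The {\it subgraph-subgraph matching problem} is to maximize
\[
f(X):=\TT AXBX^T=\sum_{i,j\in[m]}\ \sum_{k,l\in[n]}A_{ij}B_{kl}X_{ik}X_{jl}
\]
over $\vP_{m,n,K}$, and the {\it relaxed problem} is to maximize $f$ over $\vD_{m,n,K}$.

The true alignment will be $J:=\bigl[\begin{smallmatrix}I_K&0\\0&0\end{smallmatrix}\bigr]\in\vP_{m,n,K}$. For $X\in\vD_{m,n,K}$, define
\begin{equation}\label{eqn:d}
d(X):=\sum_{i\in[K]}(1-X_{ii})\ =\sum_{(i,k):\,J_{ik}=0}X_{ik}\ =\ \frac12\sum_{i,k}|J_{ik}-X_{ik}| .
\end{equation}
The three expressions agree because $X$ and $J$ have the same total. In particular, $d(X)>0$ whenever $X\ne J$.

\section{Consistency}\label{sec:cons}

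\subsection{The random graph model and the consistency theorem}

Put $\nn:=\max\{m,n\}$. The {\it correlated Bernoulli random graphs} $(G,H)$ are distributed as follows.
\begin{itemize}
\item For $1\le i<j\le\nn$, each of the two graphs that contains both $i$ and $j$ has the edge $\{i,j\}$ with probability $p_{ij}$.
\item For $1\le i<j\le K$, the indicators of this edge in $G$ and in $H$ have Pearson correlation $\varrho_{ij}$.
\item These correlated pairs of indicators and all the remaining edge indicators are mutually independent.
\end{itemize}

\noindent{\bf Assumptions for Section \ref{sec:cons}:} There is one instance of the model for each $\nn$, and all of the parameters, including $q$ and $\epsilon$ below, may vary with $\nn$.
\begin{itemize}
\item Every $p_{ij}$ lies in $[q,1-q]$, where $q\in(0,\frac12)$.
\item The number $\epsilon:=\min_{1\le i<j\le K}\varrho_{ij}-(1-2q)^2$ is positive.
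\item $\epsilon^2K/\log\nn\to\infty$ as $\nn\to\infty$.
\end{itemize}
A property holds {\it almost always} if, almost surely, it fails for only finitely many $\nn$.

\begin{theorem}[\citealp{meng}]\label{thm:main}
If the Assumptions for Section \ref{sec:cons} are met, then almost always
\[
\arg\max_{X\in\vP_{m,n,K}}\TT AXBX^T\ =\ \arg\max_{X\in\vD_{m,n,K}}\TT AXBX^T\ =\ \{J\}.
\]
\end{theorem}

\subsection{Two key lemmas and the proof of the theorem}

For any real $m\times n$ matrix $X$, let $Y_X:=f(J)-f(X)$. The lemmas bound the mean and the fluctuation of $Y_X$, each by a multiple of $d(X)$.

\begin{lemma}\label{lemma:mean}
Every $X\in\vD_{m,n,K}$ satisfies $\e Y_X\ge(\epsilon K-2)\,d(X)$.
\end{lemma}

\begin{lemma}\label{lemma:noise}
With probability at least $1-2\nn^{-2}$, all $X\in\vD_{m,n,K}$ simultaneously satisfy
\[
\e Y_X-Y_X\le 68\sqrt{K\log\nn}\ d(X).
\]
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:main}:} Since $K\log\nn\ge1$, the lemmas show that, with probability at least $1-2\nn^{-2}$,
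\begin{equation}\label{eqn:gap}
f(J)-f(X)\ \ge\ \Bigl(\epsilon K-70\sqrt{K\log\nn}\Bigr)\,d(X)\qquad\text{for all }X\in\vD_{m,n,K}.
\end{equation}
By the Borel-Cantelli Lemma, (\ref{eqn:gap}) holds almost always. The factor in parentheses is positive for large $\nn$, because $\epsilon^2K/\log\nn\to\infty$. Then $J$ is the only maximizer over $\vD_{m,n,K}$, and hence also over its subset $\vP_{m,n,K}$, which contains $J$. \qed

\section{Discussion, future work}\label{sec:disc}

Inequality (\ref{eqn:gap}) says somewhat more than Theorem~\ref{thm:main}. The explicit condition $\epsilon^2K>4900\log\nn$ is enough (we have not optimized the constant), and the objective then falls off at least linearly with the distance from $J$. Correct seeds only restrict the feasible region to a subset containing $J$, so the seeded problems are covered too.

The ssSGM algorithm of \citet{meng} puts $-1$ rather than $0$ on the diagonals. This changes the relaxed problem, and they assess the change empirically. The linear gap in (\ref{eqn:gap}) shows that Theorem~\ref{thm:main} holds for this convention as well. Indeed,
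\[
\TT (A-I)X(B-I)X^T=f(X)-\TT XBX^T-\TT X^TAX+\TT X^TX .
\]
For each of the last three traces, the value at $J$ minus the value at $X$ is $\TT (J-X)^TM$, where $M$ is respectively $(J+X)B$, $A(J+X)$ and $J+X$. The entries of $M$ lie in $[-2,2]$, so each difference is at most $4d(X)$ in absolute value. The factor in (\ref{eqn:gap}) therefore drops by at most $12$.

The bounded differences inequality does not see that edges in sparse graphs have small variance. It would be interesting to know how far a variance-sensitive form of Lemma~\ref{lemma:noise} could weaken the condition on $K$ when $q\to0$.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Lemma \ref{lemma:mean}}\label{app:mean}

Put $\theta:=(1-2q)^2$, so that $\theta+\epsilon=\min\varrho_{ij}\le1$. Every entry of $A$ or $B$ has mean at most $1-2q$ in absolute value. For $i<j\le K$ we have $\e[A_{ij}B_{ij}]=\mu^2+\varrho_{ij}(1-\mu^2)\ge\varrho_{ij}$, where $\mu=2p_{ij}-1$. Hence
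\begin{equation}\label{eqn:moments}
\begin{aligned}
\e[A_{ij}B_{ij}]&\ge\theta+\epsilon&&\text{if $i,j\in[K]$ are distinct,}\\
\e[A_{ij}B_{kl}]&\le\theta&&\text{if $A_{ij}$ and $B_{kl}$ are independent.}
\end{aligned}
\end{equation}
The numbers $J_{ik}J_{jl}-X_{ik}X_{jl}$ sum to $K^2-K^2=0$, so we may subtract $\theta$ from their coefficients:
\[
\e Y_X=\sum_{i,j,k,l}\bigl(\e[A_{ij}B_{kl}]-\theta\bigr)\bigl(J_{ik}J_{jl}-X_{ik}X_{jl}\bigr).
\]

First take the terms with $J_{ik}J_{jl}=1$, that is, $k=i\in[K]$ and $l=j\in[K]$. If $i\ne j$, the term is at least $\epsilon(1-X_{ii}X_{jj})\ge\epsilon(1-X_{ii})$. If $i=j$, it equals $-\theta(1-X_{ii}^2)\ge-2\theta(1-X_{ii})$.

Every other term equals $(\theta-\e[A_{ij}B_{kl}])X_{ik}X_{jl}$. By (\ref{eqn:moments}) this is nonnegative unless $A_{ij}$ and $B_{kl}$ are dependent, which now forces $(k,l)=(j,i)$ with $i,j\in[K]$ distinct. In that case the term is at least $-(1-\theta)X_{ij}$. Summing and using (\ref{eqn:d}) gives
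\[
\e Y_X\ \ge\ \bigl(\epsilon(K-1)-2\theta-(1-\theta)\bigr)\,d(X)\ \ge\ (\epsilon K-2)\,d(X),
\]
as required. \qed

\section{Proof of Lemma \ref{lemma:noise}}\label{app:noise}

\noindent{\bf Preliminaries:} We use the bounded differences inequality of \citet{mcd}; see also \citet[Theorem 6.2]{blm}. If $Y$ is a real function of independent random variables $\xi_1,\ldots,\xi_N$, and altering $\xi_r$ alone moves $Y$ by at most $c_r$, then for all $x>0$,
\begin{equation}\label{eqn:mcd}
\p\Bigl(\e Y-Y>\sqrt{\tfrac x2\textstyle\sum_r c_r^2}\Bigr)\le e^{-x}.
\end{equation}
Our independent variables are the pairs $(A_{uv},B_{uv})$ for $1\le u<v\le\nn$. An entry, row or column whose index is out of range is read as zero. Write $Z(X):=\e Y_X-Y_X$.

\medskip
\noindent{\bf A bound at all binary matrices:} Fix any $S\in\{0,1\}^{m\times n}$. Let $a_u$ and $b_u$ be the sums of row $u$ of $|J-S|$ (taken entrywise) and of $J+S$, respectively. Let $a'_u$ and $b'_u$ be the corresponding column sums, and put
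\[
h(S):=\sum_{i,k}|J_{ik}-S_{ik}|,\qquad V(S):=\sum_{u\ne v}\bigl[(a_ub_v)^2+(a'_ub'_v)^2\bigr].
\]
Since $A$ and $B$ are symmetric, $Y_S$ factors as a difference of squares:
\[
Y_S=\TT A(J-S)B(J+S)^T=\sum_{i,j,k,l}A_{ij}B_{kl}\,(J-S)_{ik}\,(J+S)_{jl}.
\]
So altering $(A_{uv},B_{uv})=(A_{vu},B_{vu})$ moves $Y_S$ by at most $c_{uv}:=2(a_ub_v+a_vb_u+a'_ub'_v+a'_vb'_u)$, and $\sum_{u<v}c_{uv}^2\le16V(S)$ by Cauchy-Schwarz. By (\ref{eqn:mcd}) with $x=4h(S)\log\nn$, the inequality
\begin{equation}\label{eqn:binary}
Z(S)\le\sqrt{32\,h(S)\,V(S)\log\nn}
\end{equation}
fails with probability at most $\nn^{-4h(S)}$ when $S\ne J$. It always holds when $S=J$. The probability that it fails for some $S$ is therefore at most
\[
\sum_{t\ge1}\binom{mn}{t}\nn^{-4t}=(1+\nn^{-4})^{mn}-1\le e^{1/\nn^2}-1\le2\nn^{-2}.
\]

\medskip
\noindent{\bf Independent rounding:} Fix graphs for which (\ref{eqn:binary}) holds for every $S$, and take any $X\in\vD_{m,n,K}$. Let $S$ now have independent entries $S_{ik}\sim\textup{Bernoulli}(X_{ik})$, and let $\es$ denote expectation over $S$ alone. Because $A$ has zero diagonal, the polynomial $Z(X)$ is a constant plus a linear combination of products $X_{ik}X_{jl}$ with $i\ne j$. Hence $Z(X)=\es Z(S)$.

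Since $J$ is binary, $\es|J-S|=|J-X|$. Thus $\es h(S)=\sum_u\es a_u=2d(X)$, while $\sum_v\es b_v=2K$. Each $R\in\{a_u,b_u\}$ is a sum of independent $\{0,1\}$-valued variables (possibly constant) and has mean at most $2$, so $\es R^2\le\es R+(\es R)^2\le3\,\es R$. Distinct rows of $S$ are independent, and so
\[
\sum_{u\ne v}\es(a_ub_v)^2=\sum_{u\ne v}\es a_u^2\ \es b_v^2\ \le\ 9\cdot2d(X)\cdot2K .
\]
The same holds for the columns, whence $\es V(S)\le72K\,d(X)$. Averaging (\ref{eqn:binary}) and applying Cauchy-Schwarz,
\[
Z(X)=\es Z(S)\ \le\ \sqrt{32\ \es h(S)\ \es V(S)\,\log\nn}\ \le\ \sqrt{4608\,K\log\nn}\ d(X).
\]
Since $4608<68^2$, the lemma follows. \qed

\end{document}
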